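# The Exact Data Cost of Probably Safe Policy Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much production data is needed to deploy a policy safely when the simulator cannot be trusted. The answer holds instance by instance, with its leading constant, in every constrained Markov decision process whose state has a noisy real coordinate. For one candidate, the optimal test is a doubly robust betting scheme that needs no bound on the importance weights. No valid test gains anything from the Markov property, even with an exact simulator. The curse of horizon is therefore unavoidable for a single test, and we compute its exponent. For adaptive sequences of deployments, we identify the optimal cost and attain it without knowing the environment.

## 1 Introduction

A policy trained in simulation has to be checked before it controls a real system. Dejavu (Tangri and Calliess, 2026) performs this check on trajectories of the *baseline policy* already in production. It promotes a *candidate* when a betting test on importance-weighted costs passes, and it bounds the probability of ever promoting an unsafe one. The guarantee assumes a cap on cumulative importance weights, which already fails for two Gaussian policies with shifted means. Its authors name sample efficiency as the main limitation and leave open how far it can be improved.

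There are reasons to hope for a large improvement. Estimators that use the Markov property can have exponentially smaller variance than importance sampling. The simulator could help with the test as well as with training. Intermediate policies could be deployed, and their data reused. This paper asks: *in a given production environment, what is the least data with which any valid method can deploy a good policy?*

The contributions are as follows.

- **The optimal test** (Section 4). At error level $\alpha$, the least expected number of trajectories is $\ln(1/\alpha)/g^\star+O(1)$, where $g^\star$ is the value of an explicit control problem. One test attains the leading term in all environments at once.
- **The optimal sequence of tests** (Section 5). For compact policy classes, we find the exact leading constant over all adaptive procedures that keep every promoted policy safe.
- **Horizon and simulation quality** (Section 6). We give the exact exponential growth rate of $1/g^\star$ in the effective horizon. A test optimized in the simulator loses at most the simulator's KL error from $g^\star$.

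## 2 Related Work

**High-confidence policy improvement.** Safety tests based on importance sampling go back to Thomas et al. (2015). Karampatziakis et al. (2021) and Waudby-Smith et al. (2024) give anytime-valid tests with control variates for one-step problems. Tangri and Calliess (2026) treat multi-step problems and bound the data cost of their own test. Safe learning algorithms have worst-case guarantees in tabular and linear models (Yu et al., 2024; Kitamura et al., 2025) and under assumptions on the policy landscape (Ni and Kamgarpour, 2025). To our knowledge, the optimal cost of multi-step certification on general state spaces was not known.

**The curse of horizon.** Marginal state density ratios avoid products of importance weights (Liu et al., 2018), and they determine the asymptotic efficiency bound in Markov models (Kallus and Uehara, 2020). Finite-sample guarantees for such methods assume a function class (Feng et al., 2021). Exponential lower bounds are known for specially built environments (Jiang and Li, 2016; Jia et al., 2024). Robins and Ritov (1997) and Wang et al. (2017) show that importance weighting is needed with rich covariates. Our lower bound is exact at each environment, including those with bounded marginal ratios. It adapts the idea of hiding information in low-order digits from Shah and Peters (2020).

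**Optimal betting.** The duality between log-optimal bets and KL projections is due to Li (1999), Grünwald et al. (2024) and Larsson et al. (2025). Honda and Takemura (2010) give it for bounded means, and Agrawal and Ramdas (2025) study the resulting stopping times. We combine it with a superhedging recursion from finance (Föllmer and Schied, 2016). The resulting bettor resembles the investor with income and no borrowing of He and Pagès (1993). Section 5 follows the tradition of Chernoff (1959), with the added rule that an experiment must be certified before it is run.

## 3 Preliminaries

**Constrained Markov decision process (CMDP).** The state and action spaces $\mathcal S,\mathcal A$ are standard Borel. A CMDP $\mathcal M$ has an initial law $d_0$ and a transition kernel $T$. An episode produces a trajectory $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$. The cost is a known function $c:\mathcal S\to[0,1]$; random or action-dependent costs are covered by recording them in the next state.

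For a discount $\gamma\in(0,1)$, define the *savings*
$$u_0=0,\qquad u_h=(1-\gamma)\gamma^{h-1}\big(1-c(s_h)\big)\quad(1\le h\le H).$$
Let $U(\pi)=\mathbb E_\pi\sum_h u_h\in[0,1]$. Then $J_C(\pi)=1-U(\pi)$ is the normalized cost return with steps after $H$ charged in full, as in Dejavu. Fix a limit $\ell\in(0,1)$ and put $y=1-\ell$. A policy is *safe* if $J_C(\pi)\le\ell$, that is, if $U(\pi)\ge y$. Its *slack* is $U(\pi)-y$. Its reward $J(\pi)$ is the mean of a known function of $\tau$ with values in $[0,1]$.

A *general environment* may draw each state using the whole history of the episode and hidden internal variables. We write $P^{\mathcal N}_\pi$, $\mathbb E^{\mathcal N}_\pi$ and $U^{\mathcal N}$ for quantities in an environment $\mathcal N$. The superscript is omitted for the production CMDP.

**Importance weights.** Policies may depend on the history and have densities with respect to a common measure on $\mathcal A$. The baseline $\pi$ has positive density. For a candidate $\tilde\pi$, let
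$$W_h=\prod_{i<h}\frac{\tilde\pi(a_i\mid\cdot)}{\pi(a_i\mid\cdot)}.$$
No bound on $W_h$ is assumed.

**Noise.** We take $\mathcal S=\bar{\mathcal S}\times(0,1)$; any real coordinate can be mapped to $(0,1)$. A law on $\mathcal S$ is *noisy* if its last coordinate has a Lebesgue density given the others. A CMDP is noisy if $d_0$ and every $T(\cdot\mid s,a)$ are noisy. Gaussian noise of any size in one coordinate is enough.

**Valid tests.** A *test* observes independent baseline trajectories, stops at a time $N$, and promotes or refuses the candidate. It may randomize and use any side information, including a simulator that happens to be exact. It is *valid* at level $\alpha$ if it promotes with probability at most $\alpha$ in every noisy CMDP where the candidate is unsafe. Our lower bounds require only this. The tests we construct are valid in all general environments.

## 4 The Optimal Test

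**Assumption 4.1 (One noisy coordinate).** The production CMDP is noisy. There is a noisy law $\nu$ on $\mathcal S$ under which $c=1$ almost surely.

The second condition says that the cost bound can be attained. It does not concern the production dynamics.

A *hedged bet* consists of a number $\lambda\in[0,1/y]$ and *stakes* $\phi_h(s_0,a_0,\dots,a_{h-1})\ge0$ for $1\le h\le H$. At every history, $\phi_h$ must have mean one over $a_{h-1}\sim\pi$. The payoff $B$ on a trajectory is given by
$$\boxed{\,b_0=1-\lambda y,\qquad b_h=b_{h-1}\phi_h+\lambda W_hu_h,\qquad B=b_H.\,}\tag{1}$$
The bettor pays $\lambda y$ for the right to collect the weighted savings. At each step it also stakes its cash, at fair odds, on the baseline's next action. The payoff is nonnegative by construction, and in every general environment
$$\mathbb E^{\mathcal N}_\pi B=1+\lambda\big(U^{\mathcal N}(\tilde\pi)-y\big).\tag{2}$$
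If the candidate is unsafe, the product of payoffs over trajectories is a nonnegative supermartingale. By Ville's inequality, it is valid to promote when
$$\prod_{e\le n}B(\tau_e)\ge1/\alpha.\tag{3}$$

Define the *optimal growth rate*
$$g^\star(\pi,\tilde\pi)=\inf\Big\{D_{\rm KL}\big(P_\pi\,\|\,P_\pi^{\mathcal N}\big):\ \mathcal N\text{ general},\ U^{\mathcal N}(\tilde\pi)<y\Big\}.\tag{4}$$

**Theorem 4.2 (Hedged bets are optimal and complete).** Under Assumption 4.1:

(a) $g^\star=\max_B\mathbb E_\pi\ln B$ over hedged bets. This part does not need the production CMDP to be noisy.

(b) Let $X(\tau)\ge0$ have baseline mean at most one in every noisy CMDP where $\tilde\pi$ is unsafe. Then some hedged bet satisfies $B\ge X$, $P_\pi$-almost surely.

The proof is in Appendix A.2. For Markov policies and fixed $\lambda$, part (a) is an ordinary control problem with state $(s_h,b_h,W_h)$ and terminal reward $\ln b_H$.

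Unrolling (1) gives
$$B=1+\lambda\Big(\sum_hW_hu_h-y\Big)+\sum_hb_{h-1}(\phi_h-1).$$
This is importance sampling plus mean-zero control variates, the form of a doubly robust estimator. Dejavu avoids such estimators because they enlarge the range of its statistic. In the form (1), no range enters.

The infimum in (4) includes environments with memory, although a test only has to be valid in CMDPs. The next lemma explains why. A *finite-memory environment* draws $(s_{h+1},\zeta_{h+1})$ from a kernel given $(s_h,\zeta_h,a_h)$, where $\zeta_h$ is a hidden label from a finite set. We require its initial and next-state laws to be noisy.

**Lemma 4.3 (CMDPs can imitate memory).** For every finite-memory environment $\mathcal N$ there are random noisy CMDPs $\mathcal M_1,\mathcal M_2,\dots$ with the following properties.

(a) Take any $n$ and any adaptive rule for choosing policies. The law of its random seed and first $n$ trajectories, averaged over $\mathcal M_k$, converges in total variation to their law in $\mathcal N$.

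(b) For every policy $\pi'$, $U^{\mathcal M_k}(\pi')\to U^{\mathcal N}(\pi')$ in probability.

The proof is in Appendix A.1.

**Theorem 4.4 (The exact data cost of a test).** Under Assumption 4.1, let the candidate have positive slack. Then $g^\star>0$, and the following hold.

(a) A valid test that promotes in production with probability $p>\alpha$ has $\mathbb E N\ge\mathrm{kl}(p,\alpha)/g^\star$, where $\mathrm{kl}$ is the Bernoulli KL divergence. For $p=1$,
$$\mathbb EN\ge\frac{\ln(1/\alpha)}{g^\star}.$$

(b) If a hedged bet has $g=\mathbb E_\pi\ln B>0$, test (3) promotes almost surely, and
$$\mathbb EN\le\frac{\ln(1/\alpha)}{g}+\frac{\mathbb E_\pi(\ln^+B)^2}{g^2}.$$
The last term is finite and does not depend on $\alpha$. An optimal bet has $g=g^\star$.

(c) There is one valid test, built without knowledge of the dynamics, that promotes almost surely in every such CMDP and satisfies $\mathbb EN/\ln(1/\alpha)\to1/g^\star$ as $\alpha\to0$.

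The proof is in Appendix A.3.

## 5 A Sequence of Tests

A candidate that is expensive to test directly may be cheap to reach through other policies. A *procedure* chooses a policy from a class $\{\pi_\theta:\theta\in\Theta\}$ before each episode, using all earlier data. The initial policy $\pi_{\theta_0}$ may always be run. The procedure is *lifetime valid* at level $\alpha$ if, in every noisy CMDP, it runs an unsafe policy with $\theta\ne\theta_0$ with probability at most $\alpha$. This is the false-promotion guarantee of Dejavu.

**Assumption 5.1 (Compact policy class).** $\Theta$ is a compact metric space. The densities $\pi_\theta(a\mid s)$ are positive and continuous in $\theta$. The map $\theta\mapsto\pi_\theta(\cdot\mid s)$ is continuous in total variation, uniformly in $s$. For each $\theta$, $\sup_s\int\pi_\theta^2/\pi_{\theta_0}<\infty$.

This covers softmax and fixed-covariance Gaussian networks on a compact parameter set, if the network output is Lipschitz in $\theta$ uniformly in $s$.

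Fix a Borel set $\Theta_1\subseteq\Theta\setminus\{\theta_0\}$ and a reward level $r$. A *goal* is a parameter $\theta\in\Theta_1$ with $J(\pi_\theta)>r$. Taking a singleton and $r<0$ asks for the transfer of one given candidate. Taking $r$ just below the best safe reward asks for a near-optimal policy. Let $N$ count the episodes completed before a goal is first run.

A finite measure $\mu$ on $\Theta$ describes how much data each policy has supplied. Let $|\mu|$ be its mass. Let $\bar\mu$ be the history-dependent policy with density
$$\bar\mu(a_h\mid s_0,a_0,\dots,s_h)=\frac{\int\prod_{i\le h}\pi_\theta(a_i\mid s_i)\,\mu(d\theta)}{\int\prod_{i<h}\pi_\theta(a_i\mid s_i)\,\mu(d\theta)}.$$
In every environment, its trajectory law is the mixture of those of the $\pi_\theta$ with weights $\mu/|\mu|$. It is used only to compute importance weights, as in Veach and Guibas (1995), and is never deployed. The *evidence* that $\mu$ gives for $\theta$ is
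$$I(\mu,\theta)=|\mu|\,g^\star(\bar\mu,\pi_\theta),\qquad I(0,\theta)=0.$$

A *ladder* is a finite sequence $\theta_0,\theta_1,\dots,\theta_K$ with masses $m_0,\dots,m_{K-1}>0$ such that
$$I(\mu_j,\theta_j)\ge1\quad\text{for }1\le j\le K,\qquad\text{where }\mu_j=\sum_{i<j}m_i\delta_{\theta_i}.$$
Define
$$\boxed{\,C^\star=\inf\Big\{\sum_im_i:\ \text{ladders that end at a goal}\Big\}.\,}\tag{5}$$
This is finite whenever some goal has positive slack.

**Theorem 5.2 (The exact data cost of safe deployment).** Under Assumptions 4.1 and 5.1:

(a) For each $t<C^\star$ there are constants $A,a>0$, independent of $\alpha$, such that every lifetime-valid procedure satisfies
$$\mathbb P\big(N\le t\ln(1/\alpha)\big)\le A\alpha^a.$$

(b) There is a lifetime-valid procedure, built without knowledge of the dynamics, such that in every such CMDP and for each $t>C^\star$,
$$\mathbb P\big(N\le t\ln(1/\alpha)\big)\to1\qquad\text{as }\alpha\to0.$$

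The proof is in Appendix A.4. The procedure chooses a ladder from a short pilot sample and then climbs it. Each of its tests uses the full level $\alpha$ and all the data gathered on the ladder so far. It neither splits the error budget nor discards data on promotion.

**Remark 5.3 (Unknown optimal reward).** Suppose some policy has positive slack, and let $J^\star$ be the supremum of $J$ over such policies. The procedure need not know $J^\star$. At the cost $C^\star$ for $r=J^\star-\varepsilon$, it can deploy a policy with reward at least $J^\star-\varepsilon-o_{\mathbb P}(1)$ (Appendix A.4).

## 6 Data Cost and Simulation Quality

We now evaluate $g^\star$ under Assumption 4.1. All proofs for this section are in Appendix A.5. For $w\ge1$, let
$$U_w=\mathbb E_{\tilde\pi}\sum_hu_h\mathbf 1\Big\{\max_{j\le h}W_j\le w\Big\}.$$
These are the savings that the candidate earns before its weight first exceeds $w$.

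**Proposition 6.1 (The critical weight).** If $U_w>y$, then $g^\star\ge(U_w-y)^2/(4w)$. If $U_w<y$, then $g^\star\le w^{-1}\ln\frac1{y-U_w}$.

So the data cost is governed by the weight at which the candidate has saved enough to be safe.

**Corollary 6.2 (The exponent of the curse of horizon).** Fix the CMDP and two stationary policies. Along an infinite run of the candidate, suppose that almost surely
$$\tfrac1h\ln W_h\to\delta>0,\qquad\tfrac1h\sum_{i\le h}c(s_i)\to\bar c<\ell,$$
for constants $\delta$ and $\bar c$. If $\gamma\to1$ and $(1-\gamma)H\to\infty$, then
$$\boxed{\,\frac1{g^\star}=\left(\frac{1-\bar c}{\ell-\bar c}\right)^{(\delta+o(1))/(1-\gamma)}.\,}$$

For an ergodic chain, $\delta$ is the average KL divergence from candidate to baseline, the production counterpart of Dejavu's anchor. The exponent depends on neither the variance nor the maximum of the weights.

**Remark 6.3 (Coverage does not help a valid test).** Suppose the candidate's state-action marginals are at most $C$ times the baseline's, and its slack is $\Delta>0$. For a Markov alternative, the chain rule bounds the trajectory KL divergence under $\tilde\pi$ by $C$ times that under $\pi$. By Pinsker's inequality, the infimum (4) restricted to CMDPs is then at least $2\Delta^2/C$. The usual change-of-measure bound therefore suggests a cost of order at most $C\Delta^{-2}\ln(1/\alpha)$.

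The true cost can be exponentially larger. Let the next state depend only on the current action, and take two distinct state-independent policies with bounded ratio. Then $C$ does not depend on the horizon, yet Corollary 6.2 applies whenever $\bar c<\ell$.

**Remark 6.4 (Sequences can help exponentially).** Take Gaussian policies with identity covariance and means $f(s)+\theta v$, for $\theta\in[0,1]$ and $v\ne0$. Suppose they all have slack at least $\Delta>0$. Equally spaced steps, as in annealed importance sampling (Neal, 2001), move from $\theta=0$ to $\theta=1$ with
$$C^\star\le4e\big\lceil\|v\|\sqrt H\big\rceil/\Delta^2.$$

Next consider a fixed horizon and a small slack. For Markov policies, define
$$v_h(s)=\mathbb E_{\tilde\pi}\Big[\sum_{j>h}u_j\,\Big|\,s_h=s\Big],\qquad q_h(s,a)=\mathbb E\big[u_{h+1}+v_{h+1}(s_{h+1})\mid s_h=s,a_h=a\big].$$
Put $q_{-1}=U(\tilde\pi)$, and let $\xi_h=u_h+v_h-q_{h-1}$ be the Bellman residual along the trajectory.

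**Proposition 6.5 (Small slack).** Suppose $\tilde\pi/\pi$ is bounded and $\sigma^2=\sum_h\mathbb E_\pi[W_h^2\xi_h^2]>0$. Vary $\ell$ so that the slack $\Delta$ decreases to zero. Then
$$g^\star=\frac{\Delta^2}{2\sigma^2}+O(\Delta^3).$$

Here $\sigma^2$ is the variance bound that Jiang and Li (2016) derived for tree-structured problems. It governs valid tests in every noisy CMDP, even when the Markov efficiency bound is far smaller.

Finally, the bettor can be trained in the simulator along with the candidate. By (2), this cannot affect validity.

**Proposition 6.6 (The price of a wrong simulator).** Let $\tilde B$ be an optimal hedged bet in a simulation CMDP $\tilde{\mathcal M}$. Its growth rate in production satisfies
$$\mathbb E_\pi\ln\tilde B\ \ge\ g^\star-D_{\rm KL}\big(P_\pi\,\|\,P^{\tilde{\mathcal M}}_\pi\big).$$

Theorem 4.4(b) turns a positive rate into a bound at every $\alpha$. One can also average this bet's capital with that of the test in Theorem 4.4(c). Both guarantees then hold with $\alpha/2$ in place of $\alpha$.

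## 7 Conclusion

For noisy state spaces, Theorems 4.4 and 5.2 determine how far the sample efficiency of probably safe deployment can be improved. One test costs $1/g^\star$ trajectories per unit of $\ln(1/\alpha)$, and an adaptive sequence costs $C^\star$. An untrusted simulator can help find the optimal bet, but it cannot lower either constant.

## 8 Limitations and Future Work

Theorems 4.4(c) and 5.2 are first-order results as $\alpha\to0$. Their procedures search countable families and are not claimed to be computationally efficient. We report no experiments.

The lower bounds concern methods that are valid in all noisy CMDPs. A method that assumes quantitative smoothness, mixing, coverage or simulator accuracy may use less data, and so may one that deploys policies outside the given class. We also keep independent episodes and fixed dynamics. Systems that drift or never reset are not covered.

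## Appendix A: Proofs

Unmarked expectations over one trajectory are under $P_\pi$. Let $\mathcal F_h$ be the history through $s_h$. Let $\mathcal G_h$ be the history through $a_{h-1}$, with $\mathcal G_0$ trivial.

We use the Donsker–Varadhan inequality: for $X\ge0$,
$$\mathbb E_P\ln X\le D_{\rm KL}(P\|Q)+\ln\mathbb E_QX.\tag{6}$$
In particular, a payoff with mean at most one in every general environment where $\tilde\pi$ is unsafe has $\mathbb E\ln X\le g^\star$.

We also use the following fact for $Y\ge0$:
$$\mathbb E\ln(1-t+tY)\le0\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad\mathbb EY\le1.\tag{7}$$
To see it, divide by $t$ and apply monotone convergence as $t\downarrow0$.

### A.1 Proof of Lemma 4.3

Identify the labels with $\mathbb Z_m$ and write a state as $(\bar s,w)$. Divide $(0,1)$ into $2^k$ dyadic cells, and each cell into $m$ equal subcells. Give each cell $j$ an independent uniform key $R_j\in\mathbb Z_m$.

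Given the keys, $\mathcal M_k$ makes a transition as follows.

1. If the current $w$ lies in subcell $i$ of cell $j$, read the label as $\zeta=i-R_j$.
2. Draw $(\bar s',w',\zeta')$ from the kernel of $\mathcal N$.
3. If $w'$ lies in cell $j'$, replace it by a uniform point of subcell $\zeta'+R_{j'}$ of that cell.

The initial state is drawn and encoded in the same way. For fixed keys, this is a noisy CMDP.

Let $\mathcal N_k$ be the environment that keeps its label hidden and replaces $w'$ by a uniform point of its whole cell. In $\mathcal M_k$, reveal each key when its cell is first entered. At that moment the key is independent of everything drawn so far, so the new point is uniform on the cell. Hence the interactions with $\mathcal M_k$ and $\mathcal N_k$ can be coupled to agree until some cell is entered twice.

Under $\mathcal N$, the coordinate $w'$ has a density given $(s,\zeta,a,\bar s',\zeta')$, since $\zeta'$ takes finitely many values. Dyadic averages of a density converge to it in $L^1$. So at each $(s,\zeta,a)$, the kernel of $\mathcal N_k$ converges in total variation to that of $\mathcal N$, and so does the initial law.

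The distance between the two $n$-episode laws is at most the sum of $n(H+1)$ one-step distances, averaged under $\mathcal N$. It tends to zero by dominated convergence. Under $\mathcal N$, the $n(H+1)$ last coordinates are almost surely distinct. The probability of a repeated cell therefore tends to zero under $\mathcal N$, and hence under $\mathcal N_k$. This proves (a).

For (b), apply (a) to two episodes of $\pi'$. Consider the total savings of the first episode, and the product of the totals of both. Their expectations are the first two moments of $U^{\mathcal M_k}(\pi')$. They converge to $U^{\mathcal N}(\pi')$ and its square. ∎

### A.2 Proof of Theorem 4.2

**Tilts.** A *tilt* is a nonnegative $(\mathcal F_h)$-adapted process $Z_0,\dots,Z_H$ such that
$$\mathbb E[Z_h\mid\mathcal G_h]\le Z_{h-1},\qquad Z_{-1}=1.$$
It is *regular* if it is bounded above and away from zero. Put $U(Z)=\sum_h\mathbb E[Z_hW_hu_h]$. By induction, $\mathbb EZ_h\le1$ and $\mathbb E[Z_hW_h]\le1$, so $U(Z)\le1$.

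Let $\mathcal Z$ be the convex set of regular tilts with $U(Z)<y$. It contains the constant $y/2$. Hence
$$d=\inf_{Z\in\mathcal Z}\mathbb E[-\ln Z_H]\in[0,\infty).$$

A tilt is *finite* if
$$Z_h=\prod_{i\le h}z_i,\qquad z_i=\frac{f_i}{\max\{1,\mathbb E[f_i\mid\mathcal G_i]\}},$$
where $f_i>0$ depends on $(s_0,a_0,\dots,s_i)$ only through the cells of finite partitions of $\mathcal S$ and $\mathcal A$. The conditional expectation is computed from $T$ or $d_0$, so this definition involves no policy.

Every regular tilt $Z$ is a limit in probability of finite tilts with uniformly bounded logarithms. Indeed, measurable rectangles generate $\mathcal F_i$, so we can choose $f_i\to Z_i/Z_{i-1}$ in $L^1$ within fixed positive bounds. The denominators then tend to one. Both $U$ and $\mathbb E[-\ln Z_H]$ converge along this sequence. Thus $d$ is also the infimum over the finite tilts in $\mathcal Z$.

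A finite tilt defines a finite-memory environment $\mathcal N_Z$. Its label stores the step number, the cells visited, and whether it is *alive*. It starts alive. While alive, it draws $s_h$ from the subprobability measure $z_h\,T(\cdot\mid s_{h-1},a_{h-1})$, or $z_0d_0$ at the start. With the remaining probability it dies, and draws this state and all later states from $\nu$. Dead steps earn no savings. So for every policy $\pi'$,
$$P^{\mathcal N_Z}_{\pi'}\ge Z_H\,P_{\pi'}\ \text{ as measures},\qquad U^{\mathcal N_Z}(\pi')=\sum_h\mathbb E_{\pi'}[Z_hu_h].\tag{8}$$
In particular, $U^{\mathcal N_Z}(\tilde\pi)=U(Z)$ and $D_{\rm KL}(P_\pi\|P_\pi^{\mathcal N_Z})\le\mathbb E[-\ln Z_H]$. Together with (2) and (6), this gives
$$\sup_B\mathbb E\ln B\le g^\star\le d.\tag{9}$$

**Lemma A.1 (Projection).** There is $X^\star>0$ with $\mathbb E\ln X^\star=d$ and $\mathbb E[X^\star Z_H]\le1$ for all $Z\in\mathcal Z$.

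*Proof.* This is the argument of Li (1999). Take $Z^n\in\mathcal Z$ with $d_n=\mathbb E[-\ln Z^n_H]\to d$. Midpoints lie in $\mathcal Z$, so
$$\mathbb E\ln\cosh\Big(\tfrac12\ln\tfrac{Z_H^n}{Z_H^{n'}}\Big)=\mathbb E\ln\frac{Z_H^n+Z_H^{n'}}{2\sqrt{Z_H^nZ_H^{n'}}}\le\frac{d_n+d_{n'}}2-d\to0.$$
By Jensen's inequality, $\ln Z_H^n$ is Cauchy in $L^1$. Call its limit $-\ln X^\star$. Then $\mathbb E\ln X^\star=d$.

For $Z\in\mathcal Z$ and $t\in(0,1)$, we have $\mathbb E\ln((1-t)Z_H^n+tZ_H)\le-d$. The integrand is 1-Lipschitz in $\ln Z^n_H$, so we may pass to the limit. This gives $\mathbb E\ln(1-t+tX^\star Z_H)\le0$. Apply (7). ∎

**Lemma A.2 (Superhedging).** If $X\ge0$ and $\mathbb E[XZ_H]\le1$ for all $Z\in\mathcal Z$, then some hedged bet has $B\ge X$ almost surely.

*Proof.* The constant tilt shows that $X$ is integrable. As $Z$ ranges over regular tilts, the points $(U(Z),\mathbb E[XZ_H])$ form a convex subset of $\mathbb R^2$. It misses the quadrant $(-\infty,y)\times(1,\infty)$ and contains a point with first coordinate below $y$. A separating line is therefore not vertical, and gives $\lambda\ge0$ with
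$$\mathbb E[XZ_H]\le1-\lambda y+\lambda U(Z).\tag{10}$$
This extends to every tilt: apply it to the regular tilt $(1-1/k)\min(Z,k)+1/k$ and use Fatou's lemma. Taking $Z=0$ gives $\lambda\le1/y$.

First let $X$ be bounded. Set $V_H=X$ and define, backwards in $h$,
$$A_h=\operatorname{ess\,sup}\big((V_h-\lambda W_hu_h)^+\mid\mathcal G_h\big),\qquad V_{h-1}=\mathbb E[A_h\mid\mathcal F_{h-1}].$$
Here $A_0$ is a constant, and we set $V_{-1}=A_0$. We claim that $A_0\le1-\lambda y$.

Fix $\epsilon>0$. On $\{A_h>\epsilon\}$, the event $D_h=\{V_h-\lambda W_hu_h>A_h-\epsilon\}$ has positive probability given $\mathcal G_h$. Define a tilt by
$$Z_h=Z_{h-1}\,\mathbf 1_{D_h}/\mathbb P(D_h\mid\mathcal G_h)\ \text{ on }\{A_h>\epsilon\},\qquad Z_h=0\ \text{ elsewhere}.$$
In both cases, $\mathbb E[Z_h(V_h-\lambda W_hu_h)\mid\mathcal G_h]\ge Z_{h-1}(A_h-\epsilon)$. Hence
$$\mathbb E[Z_hV_h]-\lambda\mathbb E[Z_hW_hu_h]\ge\mathbb E[Z_{h-1}V_{h-1}]-\epsilon.$$
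All terms are finite. Summing over $h$ and using (10) gives $A_0-(H+1)\epsilon\le1-\lambda y$, which proves the claim.

For unbounded $X$, apply this to $\min(X,k)$ with the same $\lambda$. The variables $A_h$ and $V_h$ increase with $k$. Their limits satisfy
$$A_0\le1-\lambda y,\qquad V_h\le A_h+\lambda W_hu_h,\qquad V_{h-1}=\mathbb E[A_h\mid\mathcal F_{h-1}],\qquad V_H=X.$$
They are integrable by forward induction.

Take $V_{h-1}$ to be the integral of $A_h$ over the baseline's action. Set $\phi_h=A_h/V_{h-1}$, with $\phi_h=1$ where that integral is zero or infinite. These are admissible stakes, and $b_0\ge A_0\ge V_0$. If $b_{h-1}\ge V_{h-1}$, then almost surely $b_h\ge A_h+\lambda W_hu_h\ge V_h$. Thus $B\ge X$. ∎

The two lemmas give a hedged bet with $\mathbb E\ln B\ge d$. So equality holds throughout (9), which proves part (a) and shows that $g^\star=d$.

For part (b), let $Z\in\mathcal Z$ be finite and apply Lemma 4.3 to $\mathcal N_Z$. The candidate is unsafe in $\mathcal M_k$ with probability tending to one. Hence every bounded truncation of $X$ has mean at most one in $\mathcal N_Z$, and so does $X$. By (8), $\mathbb E[XZ_H]\le1$. Fatou's lemma extends this to all of $\mathcal Z$, and Lemma A.2 applies. ∎

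### A.3 Proof of Theorem 4.4

Since $U_w\uparrow U(\tilde\pi)>y$, Proposition 6.1 gives $g^\star>0$. The proof of that proposition does not use this theorem.

**(a)** Let $Z\in\mathcal Z$ be finite. Let $p_n$ and $p_n'$ be the probabilities of promotion by time $n$ in production and in $\mathcal N_Z$. By validity and Lemma 4.3,
$$p_n'\le\alpha+\lim_k\mathbb P\big(U^{\mathcal M_k}(\tilde\pi)\ge y\big)=\alpha.$$
Apply the chain rule and data processing to the experiment stopped at $\min(N,n)$. Once $p_n\ge\alpha$,
$$\mathbb E[\min(N,n)]\;\mathbb E[-\ln Z_H]\ge\mathrm{kl}(p_n,p_n')\ge\mathrm{kl}(p_n,\alpha).$$
Let $n\to\infty$ and take the infimum over $Z$.

**(b)** Lorden's (1970) inequality concerns a random walk with i.i.d. increments $Y$ of mean $g>0$. It bounds the expected overshoot of any nonnegative level by $\mathbb E(Y^+)^2/g$. Apply it with $Y=\ln B$ and use Wald's identity. The second moment is finite because $\mathbb EB<\infty$ by (2).

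**(c)** Fix a countable algebra generating each $\mathcal G_h$. Consider hedged bets with $\lambda y$ rational and $\phi_h=f_h/\int f_h\,d\pi$. Here $f_h$ is a positive rational simple function on that algebra, and the integral is over $a_{h-1}$. Let $\mathcal B(\pi,\tilde\pi)$ be the countable set of payoffs
$$X=\min\{k,\ 1/k+(1-1/k)B\},\qquad k=2,3,\dots,$$
with $B$ of this form. This set does not depend on the environment. Each $\ln X$ is bounded, and by (2),
$$\mathbb E^{\mathcal N}_\pi X\le1+\big(U^{\mathcal N}(\tilde\pi)-y\big)^+/y\quad\text{for every }\mathcal N.\tag{11}$$

We claim that in every CMDP,
$$\sup_{X\in\mathcal B(\pi,\tilde\pi)}\mathbb E\ln X=g^\star.\tag{12}$$
The upper bound follows from (6). For the lower bound, apply the truncation to an optimal bet $B^\star$. The resulting growth rate is at least $\ln(1-1/k)+\mathbb E\ln\min(B^\star,k)$, which tends to $g^\star$.

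Now fix $k$. Approximate the optimal $\lambda$, and choose $f_h$ converging in $L^1$ to the optimal stakes. The normalizers converge to one in $L^1$, so the payoffs converge in probability. Bounded convergence proves (12).

Enumerate the set as $X_1,X_2,\dots$, and promote when
$$\sum_j2^{-j}\prod_{e\le n}X_j(\tau_e)\ge1/\alpha.$$
This is valid by (11) and Ville's inequality. It stops no later than the test that uses $X_j$ alone at level $2^{-j}\alpha$. The argument of (b) and (12) give $\limsup\mathbb EN/\ln(1/\alpha)\le1/g^\star$. Part (a) gives the reverse inequality. ∎

### A.4 Proof of Theorem 5.2

Write $L=\ln(1/\alpha)$, and write $\mathbb E_\theta$ for $\mathbb E_{\pi_\theta}$. Applying Appendix A.2 with baseline $\bar\mu$ gives
$$I(\mu,\theta)=\inf\Big\{\int\mathbb E_\vartheta[-\ln Z_H]\,\mu(d\vartheta):\ Z\text{ finite},\ U^{\mathcal N_Z}(\pi_\theta)<y\Big\}.\tag{13}$$
The integrand is nonnegative by Jensen's inequality. So $I$ is nondecreasing and positively homogeneous in $\mu$.

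In any environment, two policies have trajectory laws within total variation distance $H\sup_sD_{\rm TV}(\pi_\theta(\cdot\mid s),\pi_{\theta'}(\cdot\mid s))$. Hence, for bounded $X$, the functions $\theta\mapsto\mathbb E_\theta^{\mathcal N}X$ are equicontinuous over all $\mathcal N$. We give measures on $\Theta$ the weak topology.

**Lemma A.3.** $I$ is lower semicontinuous.

*Proof.* This is clear at $\mu=0$. Let $(\mu^n,\theta^n)\to(\mu,\theta)$ with $\mu\ne0$, and fix $X\in\mathcal B(\bar\mu,\pi_\theta)$. Weak convergence is uniform over bounded equicontinuous families. By (11), there are therefore $\epsilon_n\to0$ such that $\mathbb E^{\mathcal N}_{\bar\mu^n}X\le1+\epsilon_n$ in every $\mathcal N$ where $\pi_{\theta^n}$ is unsafe. By (6),
$$g^\star(\bar\mu^n,\pi_{\theta^n})\ge\mathbb E_{\bar\mu^n}\ln X-\ln(1+\epsilon_n)\to\mathbb E_{\bar\mu}\ln X.$$
Take the supremum over $X$ using (12). ∎

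**Proof of the lower bound.** We show that, with high probability, the realized run of any valid procedure is a ladder after rescaling.

We may assume $t>0$. Choose $\epsilon\in(0,1/3)$ with $t/(1-3\epsilon)<C^\star$. By Lemma A.3, the set
$$\mathcal K=\{(\mu,\theta):|\mu|\le t,\ I(\mu,\theta)\le1-3\epsilon\}$$
is compact. By (13), it is covered by open sets of the form
$$O=\Big\{(\mu,\theta):\int\mathbb E_\vartheta[-\ln Z_H]\,\mu(d\vartheta)<1-2\epsilon,\ \ U^{\mathcal N_Z}(\pi_\theta)<y-\eta\Big\},$$
with $Z$ finite and $\eta>0$. Fix a finite subcover. It depends on neither $\alpha$ nor the procedure.

Let $\vartheta_e$ be the parameter run in episode $e$, and put $\hat\mu_n=L^{-1}\sum_{e\le n}\delta_{\vartheta_e}$. For a set $O$ in the subcover, let $S$ be the first $n\ge0$ with $\vartheta_{n+1}\ne\theta_0$ and $(\hat\mu_n,\vartheta_{n+1})\in O$. With the random seed included in the filtration, $S$ is a stopping time. Let $F=\{S\le tL\}$.

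By equicontinuity and compactness, Lemma 4.3(b) holds uniformly over $\Theta$. So with probability tending to one, every policy with $U^{\mathcal N_Z}(\pi_\theta)<y-\eta$ is unsafe in $\mathcal M_k$. Lifetime validity and Lemma 4.3(a) give $\mathbb P^{\mathcal N_Z}(F)\le\alpha$.

Put $\Lambda_n=-\sum_{e\le n}\ln Z_H(\tau_e)$. Apply (8) to each episode and sum over the events $\{S=n\}$. This gives $\mathbb E[\mathbf 1_Fe^{-\Lambda_S}]\le\alpha$, so
$$\mathbb P\big(F,\ \Lambda_S\le(1-\epsilon)L\big)\le e^{-\epsilon L}.$$
The process
$$M_n=\Lambda_n-L\int\mathbb E_\vartheta[-\ln Z_H]\,\hat\mu_n(d\vartheta)$$
is a martingale with bounded increments. On $F\cap\{\Lambda_S>(1-\epsilon)L\}$ we have $M_S>\epsilon L$. By the maximal form of Azuma's inequality, this has probability at most $e^{-c'L}$, where $c'>0$ depends only on $Z$, $t$ and $\epsilon$.

Take a union bound over the subcover. Outside an event of probability $A\alpha^a$,
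$$I(\hat\mu_n,\vartheta_{n+1})>1-3\epsilon\quad\text{whenever }n\le tL\text{ and }\vartheta_{n+1}\ne\theta_0.$$
In particular, $\vartheta_1=\theta_0$. Suppose also that $N\le tL$. Give each of the first $N$ episodes mass $1/((1-3\epsilon)L)$. Merge those that ran $\theta_0$ into the first step, which can only increase the evidence at later steps. The result is a ladder that ends at a goal and costs at most $t/(1-3\epsilon)<C^\star$. This is a contradiction.

**Proof of the upper bound.** Fix a countable dense set $\Theta^\circ\subseteq\Theta$ that contains $\theta_0$ and a dense subset of $\Theta_1$. A *plan* consists of:

- parameters $\theta_0,\dots,\theta_K\in\Theta^\circ$, with $\theta_K\in\Theta_1$;
- positive rational masses $m_0,\dots,m_{K-1}$, whose sum is its cost;
- payoffs $X_j\in\mathcal B(\bar\mu_j,\pi_{\theta_j})$ for $1\le j\le K$.

There are countably many plans. Enumerate them independently of the environment.

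The *scores* of a plan are $g_j=\int\mathbb E_\vartheta\ln X_j\,\mu_j(d\vartheta)$. A plan is *sound* if every $g_j>1$ and $J(\pi_{\theta_K})>r$. For each $t>C^\star$ there is a sound plan of cost below $t$. To obtain one, take a ladder to a goal with cost below $t$ and scale its masses up slightly. Perturb it into $\Theta^\circ$ and the rationals, using Lemma A.3 and the continuity of $J$. Then choose the payoffs by (12).

*Execution.* Let $L'$ be the least multiple of the masses' common denominator that is at least $L$. For $j=1,\dots,K$, run $\theta_{j-1}$ for $n_{j-1}=m_{j-1}L'$ episodes. Promote $\theta_j$ if the product of $X_j(\tau)$ over all episodes of the execution so far is at least $1/\alpha$. Otherwise keep the current policy forever.

*Validity.* Fix a general environment $\mathcal N$ and a plan, and draw all its samples independently in advance. Let $j\ge1$ be the first index whose policy is unsafe, if there is one. Any false promotion requires test $j$ to pass. With $n=\sum_{i<j}n_i$, the expected product in that test is
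$$\prod_{i<j}\big(\mathbb E^{\mathcal N}_{\theta_i}X_j\big)^{n_i}\le\Big(\sum_{i<j}\frac{n_i}n\,\mathbb E^{\mathcal N}_{\theta_i}X_j\Big)^n=\big(\mathbb E^{\mathcal N}_{\bar\mu_j}X_j\big)^n\le1.$$
The first step is the arithmetic–geometric mean inequality, used in a similar way by Turner et al. (2024). The last step is (11). By Markov's inequality, the test passes with probability at most $\alpha$.

*Choosing the plan.* First collect $\lceil\sqrt L\rceil$ pilot episodes with $\theta_0$. Estimate each plan's scores and final reward by importance sampling. By Assumption 5.1 and the boundedness of $\ln X_j$, each estimate has a variance bound that does not depend on the environment and tends to zero as $L\to\infty$. The same holds for the realized scores $L'^{-1}\sum\ln X_j(\tau)$ of an execution.

By Chebyshev's inequality, we can choose $k=k(L)\to\infty$ slowly enough, independently of the environment, that the first $k$ plans satisfy the following for large $L$.

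- With probability at least $1-1/k$, all their pilot estimates have error at most $1/k$.
- For each plan, with probability at least $1-1/k$, all its realized scores have error at most $1/k$.
- For each plan, $L'\le(1+1/k)L$.

Among these plans, execute the cheapest whose estimated scores are all at least $1+2/k$ and whose estimated reward exceeds $r+1/k$. If there is none, keep $\theta_0$. The execution uses fresh data, so it is valid conditionally on the pilot.

Fix a sound plan of cost $t'<t$. For large $k$, it qualifies whenever the pilot is accurate. The chosen plan then costs at most $t'$, ends at a goal, and has true scores at least $1+1/k$. With total probability at least $1-2/k$, all its tests pass and
$$N\le\lceil\sqrt L\rceil+t'(1+1/k)L.$$
This is at most $tL$ for large $L$. ∎

**Proof of Remark 5.3.** Also estimate the rewards and slacks of the first $k$ elements of $\Theta^\circ$ to accuracy $1/k$. Let $\hat J^\star$ be the largest estimated reward among those whose estimated slack exceeds $1/k$. When the estimates are accurate, each included policy has positive slack, and each element with positive slack is included for large $k$. By density and continuity, $\hat J^\star\to J^\star$ in probability.

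Run the procedure with $r=\hat J^\star-\varepsilon$. A fixed plan that is sound for $J^\star-\varepsilon$ still qualifies with probability tending to one, and the rest of the proof is unchanged. ∎

### A.5 Proofs for Section 6

**Proposition 6.1.** Let $Y=\sum_hW_hu_h\mathbf 1\{\max_{j\le h}W_j\le w\}$. Then $0\le Y\le w$ and $\mathbb EY=U_w$.

Suppose $U_w>y$. Then $\mathbb E(Y-y)^2\le\mathbb EY^2\le w$. Take all stakes equal to one and $\lambda=(U_w-y)/(2w)\le1/2$, so that $B\ge1+\lambda(Y-y)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$g^\star\ge\lambda(U_w-y)-\lambda^2w=\frac{(U_w-y)^2}{4w}.$$

Suppose $U_w<y$, and take $0<\kappa<y-U_w$. Let $Z_h=1$ while $\max_{j\le h}W_j\le w$, and $Z_h=\kappa$ afterwards. This is a regular tilt with $U(Z)\le U_w+\kappa<y$. By Ville's inequality, $P_\pi(\max_jW_j>w)\le1/w$. So $g^\star=d\le w^{-1}\ln(1/\kappa)$. Let $\kappa\uparrow y-U_w$. ∎

**Corollary 6.2.** The argument parallels the sample-size threshold of Chatterjee and Diaconis (2018). Fix $x>0$ and put $w=e^{x/(1-\gamma)}$. Under the candidate, the first time $h_w$ with $W_h>w$ satisfies $(1-\gamma)h_w\to x/\delta$ almost surely. In particular, $h_w\le H$ eventually. Summation by parts and bounded convergence give
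$$U_w\to(1-\bar c)(1-e^{-x/\delta}).$$
This limit equals $y$ at $x^\star=\delta\ln\frac{1-\bar c}{\ell-\bar c}$. By Proposition 6.1, $g^\star=O(1/w)$ for each $x<x^\star$, and $g^\star=\Omega(1/w)$ for each $x>x^\star$. Hence $(1-\gamma)\ln(1/g^\star)\to x^\star$. ∎

**Remark 6.4.** Use $K=\lceil\|v\|\sqrt H\rceil$ equal steps. Consecutive policies have $\mathbb EW_h^2=e^{h\|v\|^2/K^2}\le e$, so $\mathbb E(\sum_hW_hu_h)^2\le e$. The calculation for Proposition 6.1, without truncation, gives $g^\star\ge\Delta^2/(4e)$ at each step. Since $I$ is nondecreasing in $\mu$, masses $4e/\Delta^2$ form a ladder. ∎

**Proposition 6.5.** Let $S=\sum_hW_h\xi_h$. It is bounded, and in production it has mean zero and variance $\sigma^2$. Rearranging gives
$$U(\tilde\pi)+S=\sum_hW_hu_h+\sum_{h<H}\big(W_hv_h-W_{h+1}q_h\big).$$
Each term of the last sum has mean zero over the baseline's action, in any environment. So $X=1+\lambda(\Delta+S)$ satisfies (2), and it is positive for small $\lambda$. Taking $\lambda=\Delta/\sigma^2$ in (6) gives
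$$g^\star\ge\mathbb E\ln X=\frac{\Delta^2}{2\sigma^2}+O(\Delta^3).$$

Conversely, $Z_h=1-\lambda\sum_{j\le h}W_j\xi_j$ is a regular tilt for small $\lambda$, and
$$U(Z)=U(\tilde\pi)-\lambda\sum_j\mathbb E_{\tilde\pi}\big[W_j\xi_j(u_j+v_j)\big]=U(\tilde\pi)-\lambda\sigma^2.$$
It lies in $\mathcal Z$ when $\lambda>\Delta/\sigma^2$. Also $\mathbb E[-\ln Z_H]=\lambda^2\sigma^2/2+O(\lambda^3)$. Let $\lambda\downarrow\Delta/\sigma^2$. ∎

**Proposition 6.6.** Write $\tilde P=P^{\tilde{\mathcal M}}_\pi$, and assume the divergence is finite. Let $B^\star$ be optimal in production. By (2), the payoff $(1-t)\tilde B+tB^\star$ has mean at most one wherever the candidate is unsafe. Apply (6) and Theorem 4.2(a) in the simulator:
$$\mathbb E_{\tilde P}\ln\big((1-t)\tilde B+tB^\star\big)\le\mathbb E_{\tilde P}\ln\tilde B.$$
By (7), $\mathbb E_{\tilde P}[B^\star/\tilde B]\le1$. A second use of (6) gives
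$$g^\star-\mathbb E\ln\tilde B=\mathbb E\ln(B^\star/\tilde B)\le D_{\rm KL}(P_\pi\|\tilde P).\qquad∎$$
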